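# Sharp Guarantees for the Statistical Finite Element Method with a Sampled Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for the statistical finite element method (StatFEM) concern a prior whose load covariance is integrated exactly. In computations the forcing kernel is instead sampled at the mesh nodes. We ask whether the resulting prior still converges at the finite element rate. On quasi-uniform meshes in dimensions $d\le3$ we bound its Wasserstein-2 error by an explicit integral of the spectral density, and we prove a matching lower bound for rough kernels. For Matérn forcing of smoothness $\beta$ the error has exact order $h^{\min(2,\,2\beta+d)}$, whereas the root mean square error has exact order $h^{\min(2,\,\beta+d/2)}$. The rate $h^2$ therefore survives for every $\beta>0$ when $d\ge2$, even where it fails in mean square. In one dimension it survives exactly when $\beta\ge1/2$. The upper bounds extend to posteriors and nonlinear quantities of interest. Sampling can also make the law of the maximum converge at any order between one and two.

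## 1 Introduction

StatFEM [9] represents the uncertainty in a PDE model by a Gaussian forcing term, passes it through a finite element solver, and conditions the resulting prior on sensor data. Papandreou, Cockayne, Girolami and Duncan [15] proved that this prior lies within $O(h^2)$ of the true prior in Wasserstein-2 distance. Their bound holds however rough the forcing is, provided that it is square integrable.

The load covariance in that theorem is a dense matrix of double integrals. For their experiments, the authors of [15] follow [9] and replace it by $MC_fM$, where $M$ is the mass matrix and $C_f$ holds the values of the kernel at the nodes [15, Supplement, Remark 1]. This amounts to solving the PDE with the nodal interpolant of the random forcing. Point evaluation is not continuous on $L^2$, so the guarantee does not transfer.

*Does the prior that is actually computed converge at the finite element rate?*

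Comparing the two solutions for the same realisation of the forcing suggests that it does not. In two dimensions the order of that error can be arbitrarily close to one. We show that this comparison is misleading: a different coupling of the two priors doubles the order of the sampling error, up to the finite element limit $h^2$.

### 1.1 Related Work

The closest work is [15]. Its proof applies the Procrustes characterisation of the Wasserstein distance [14] with the square roots that correspond to a common forcing. By Theorem 2 below, that choice cannot give our rates. Karvonen, Cirak and Girolami [12] analyse the StatFEM posterior mean. They describe a related nodal rule and absorb its error into a hypothesis.

Lord and Petersson [13] bound the mean square error of interpolated noise in parabolic equations. They find it harmless for Matérn kernels when $d\ge2$, but for rough noise their underlying scheme has order below two. For elliptic problems the mean square interpolation error does dominate. Its order $h^{\beta+d/2}$ is that of average-case quadrature [17]. Quadrature and mass lumping for equations driven by white noise are studied in [3].

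Weak orders exceeding strong orders are familiar for fixed smooth functionals [5]. A Wasserstein bound is more demanding, since it controls all Lipschitz functionals at once. Couplings that beat the strong order were found for stochastic differential equations in [2, 7]. We know of no such result for sampled random fields in elliptic problems.

Lemma 1 is a Gaussian analogue of Peyre's comparison of the Wasserstein distance with its linearisation [16]; see [4] for the Gaussian geometry. Lemma 2 uses Ingham's argument [11]. The ordering of frequencies in Lemma 3 borrows the idea of Bony's paraproduct.

### 1.2 Contributions

- We bound the Wasserstein error of the sampled prior, with a constant that does not depend on the kernel.
- We prove matching lower bounds for rough kernels. These characterise when the rate $h^2$ survives, and they separate the Wasserstein error from the mean square error.
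- We extend the upper bounds to posteriors and to the maximum norm, and find the exact order for the law of the maximum in a one-dimensional problem.

### 1.3 Structure of the Paper

Section 2 defines the priors and posteriors. Section 3 states the results, Section 4 works through two examples, and Section 5 concludes. The proofs are in Section S1 of the supplementary material.

### 1.4 Notation

We write $\|\cdot\|$ for $L^2$ norms and the associated operator norms, and $\dagger$ for the adjoint. We set $\hat w(\omega)=\int e^{-i\omega\cdot x}w(x)\,dx$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

Unless stated otherwise, constants $c,C>0$ depend only on $D$, $\kappa$ and the mesh constant below, and on $\Lambda$ when Assumption 4 is in force. The relation $x\asymp y$ means $cy\le x\le Cy$.

### 1.5 Relevant Probability-Theoretic Concepts

For laws $\mu,\nu$ on $L^2(D)$ or $\mathbb R$, the distance $W(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over couplings $X\sim\mu$, $Y\sim\nu$. For scalar $X$ we put $\|X\|_{\mathbb P}=(\mathbb E|X|^2)^{1/2}$. An isonormal process on a Hilbert space is a linear isometry from it into a space of centred Gaussian variables.

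## 2 The Statistical Finite Element Method

### 2.1 The Finite Element Method

Consider $\mathcal Lu:=-\nabla\cdot(\kappa\nabla u)=f$ in $D$, with $u=0$ on $\partial D$.

**Assumption 1** (domain and parameter). $D\subset\mathbb R^d$ is a bounded convex polytope with $d\le3$. The conductivity $\kappa$ is Lipschitz and positive on $\overline D$. ♦

**Assumption 2** (mesh). The meshes are conforming and simplicial. Every element has diameter at most $h\le1$ and contains a ball of radius $ch$. ♦

Let $x_j$ be the nodes and $\phi_j$ the hat functions. Let $V_h$ be the span of the interior hat functions. Write $I_h$ for interpolation at all nodes, and $I_h^0$ for the interpolant with the boundary terms omitted.

Let $G=\mathcal L^{-1}$, and let $G_h$ be the Galerkin solution operator into $V_h$. We use the classical estimates [6, 10]

$$\|Gf\|_{H^2}\le C\|f\|,\qquad\|(G-G_h)f\|\le Ch^2\|f\|,\qquad\|v-I_hv\|\le Ch^2|v|_{H^2}.\tag{1}$$

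### 2.2 The Exact and Sampled Priors

Write $f=\bar f+g$, where $\bar f\in C(\overline D)$ and $g$ is a centred Gaussian process with covariance $\psi(x-y)$. Put $\sigma^2=\psi(0)$ and $\tau=\sigma+\|\bar f\|_\infty$.

**Assumption 3** (forcing). We have $\psi(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\hat\psi(\omega)\,d\omega$, where $\hat\psi$ is positive, bounded, integrable, and a non-increasing function of $|\omega|$. ♦

This covers the Matérn and squared exponential kernels. We write $\hat\psi(\rho)$ for the value at radius $\rho$.

The true prior $\nu_\star$ is the law of $Gf$. The prior $\nu_h$ analysed in [15] is the law of $G_hf$. The load vector of $I_h^0g$ has covariance $MC_fM$, so the *sampled prior* used in computations is

$$\mu_h=\operatorname{Law}\big(G_h(\bar f+I_h^0g)\big).$$

Its root mean square error is

$$e_h=\big(\mathbb E\|G(\bar f+g)-G_h(\bar f+I_h^0g)\|^2\big)^{1/2}\ \ge\ W(\nu_\star,\mu_h).$$

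### 2.3 Posterior Updates

Let $S:C(\overline D)\to\mathbb R^s$ be bounded and linear. Given data $\mathbf v=Su+\boldsymbol\xi$, with $\boldsymbol\xi\sim\mathcal N(0,\epsilon^2I)$ and $\epsilon>0$, we denote the posteriors under $\nu_\star$ and $\mu_h$ by $\tilde\nu_\star$ and $\tilde\mu_h$.

## 3 Discretisation Error Analysis

Sampling folds frequencies above $1/h$ onto those the mesh resolves. We measure this by the *aliasing levels*

$$a_h=h^d\int_{\mathbb R^d}\min\{\hat\psi(\omega),\hat\psi(1/h)\}\,d\omega,\qquad a_h^+=a_h+\sup_{\rho\le1/h}(h\rho)^4\hat\psi(\rho).$$

Note that $c\,\hat\psi(1/h)\le a_h\le C\sigma^2h^d$. The cost of aliasing at level $a$ is

$$\Psi(a)=\left(\int_{\mathbb R^d}\frac{a^2}{a+\hat\psi(\omega)}\,\frac{d\omega}{\langle\omega\rangle^4}\right)^{1/2}.$$

This function is increasing, and $\Psi(ta)\le t\Psi(a)$ for $t\ge1$. Assumptions 1–3 hold from now on.

**Theorem 1** (Prior Error Analysis). *With $C$ independent of $h$, $\bar f$ and $\psi$,*

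$$W(\nu_\star,\mu_h)\le C\big(\tau h^2+\Psi(a_h^+)\big),\qquad e_h\le C\big(\tau h^2+(a_h^+)^{1/2}\big).$$ ♦

If $\hat\psi(\omega)=O(\langle\omega\rangle^{-4})$, then $a_h^+=O(h^4)$ and both errors are $O(h^2)$. For kernels on the other side of this threshold, both bounds are sharp.

**Assumption 4** (roughness). There is $\Lambda\ge1$ such that $\langle\omega\rangle^4\hat\psi(\omega)\le\Lambda\langle\omega'\rangle^4\hat\psi(\omega')$ whenever $|\omega|\le|\omega'|$. ♦

**Theorem 2** (Sharpness). *Under Assumption 4, on every mesh satisfying Assumption 2,*

$$W(\nu_\star,\mu_h)+\tau h^2\asymp\Psi(a_h)+\tau h^2,\qquad e_h+\tau h^2\asymp a_h^{1/2}+\tau h^2.$$

*With or without Assumption 4, $\liminf_{h\to0}h^{-2}W(\nu_\star,\mu_h)>0$.* ♦

Thus a fixed rough kernel retains the finite element rate if and only if $\Psi(a_h)=O(h^2)$.

**Corollary 1** (Matérn Forcing). *Let $\hat\psi(\omega)=c_{\beta,d}\,\sigma^2l^d(1+l^2|\omega|^2)^{-r}$, where $r=\beta+d/2$ and $\beta>0$. As $h\to0$, with constants depending on the forcing,*

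$$W(\nu_\star,\mu_h)\asymp h^{\min(2,\,2r)},\qquad e_h\asymp h^{\min(2,\,r)}.$$

*If $r\le2$ then, with constants that depend on $\beta$ but not on $\bar f$, $\sigma$ or $l\in(0,1]$,*

$$W(\nu_\star,\mu_h)+\tau h^2\asymp\tau h^2+\begin{cases}\sigma l^{d/2}(h/l)^{2r},&h\le l,\\ \sigma h^{d/2},&h\ge l.\end{cases}$$ ♦

For example, the exponential kernel ($\beta=1/2$) has Wasserstein order $2$ in dimensions one and two. Its mean square orders there are $1$ and $3/2$.

***Remark* 1.** The form of $\Psi$ has a simple interpretation. Adding independent noise of variance $a$ to a mode of variance $\hat\psi$ moves a sample by about $\sqrt a$. It moves the standard deviation by only about $a/(a+\hat\psi)^{1/2}$. On a general mesh, however, the interpolation error is correlated with the forcing and the operators have no common eigenbasis. The proof replaces the part of the error that lowers frequencies by a transposed part that raises them. This has the same first-order effect on the covariance, and the PDE damps it. ♦

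The same coupling controls the posterior. Let $\eta_h=\|S(G-G_h)\|_{L^\infty\to\mathbb R^s}$ be the deterministic finite element error at the sensors. It is $O(h^2)$ when $S$ is bounded on $L^2(D)$.

**Theorem 3** (Posterior Error Analysis). *There is a constant $C$, depending also on the forcing, $S$, $\epsilon$ and $\mathbf v$ but not on $h$, such that*

$$W(\tilde\nu_\star,\tilde\mu_h)\le C\big(h^2+\eta_h+\Psi(a_h^+)\big).$$ ♦

**Theorem 4** (Nonlinear Quantities of Interest). *Fix a Matérn forcing, on which the constants may depend.*

*(i) There is a coupling $u\sim\nu_\star$, $u_h\sim\mu_h$ such that, for every $1\le p<\infty$,*

$$\big(\mathbb E\|u-u_h\|_\infty^p\big)^{1/p}\le C_p\big(h^{\min(2,\,2\beta+d)}+\|G-G_h\|_{L^\infty\to L^\infty}\big).$$

*(ii) Let $D=(0,1)$, $\kappa\equiv1$, $\beta<1/2$ and $F(u)=\max_{\overline D}u$. As $h\to0$,*

$$W(F_\#\nu_\star,F_\#\mu_h)\asymp h^{1+2\beta},\qquad\text{whereas}\qquad W(F_\#\nu_\star,F_\#\nu_h)\le Ch^2.$$ ♦

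## 4 Examples

### 4.1 A Borderline Kernel in Two Dimensions

Although every planar Matérn kernel retains the rate $h^2$, not every continuous kernel does. Let $d=2$ and $0<\delta<2$, and take

$$\hat\psi(\omega)=\langle\omega\rangle^{-2}\log^{-1-\delta}(e+|\omega|).$$

Assumptions 3 and 4 hold. With $L=\log(1/h)$ we have $a_h\asymp h^2L^{-\delta}$, and $\hat\psi$ crosses this level at a radius $\rho_*\asymp h^{-1}L^{-1/2}$. Hence

$$\Psi(a_h)^2\asymp a_h^2\int_2^{\rho_*}\frac{\log^{1+\delta}\rho}{\rho}\,d\rho+a_h\rho_*^{-2}\asymp h^4L^{2-\delta}.$$

Theorem 2 gives $W(\nu_\star,\mu_h)\asymp h^2L^{1-\delta/2}$ and $e_h\asymp hL^{-\delta/2}$.

### 4.2 Distribution of the Maximum

A fitted order of $1.35$ is reported in [15] for the prior law of the maximum. That experiment uses the Poisson equation on $(0,1)$, a squared exponential kernel with $l=0.01$, and $h\in[0.02,0.25]$.

In this problem $G_h=I_hG$. Hence $\nu_h$ is exact at the nodes, and its maximum is in error by at most $h^2\|f\|_\infty/8$. So $1.35$ is not the asymptotic order for $\nu_h$.

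The sampled prior behaves differently. Let $1/h$ be even and let $G(x,t)$ be the Green's function. Under $\mu_h$, the centred value at $x=1/2$ is $\sum_jw_jg(x_j)$, summed over interior nodes. Here $w_j=hG(\frac12,x_j)$, except that the midpoint has weight $h(\frac14-\frac h6)$. Since $\psi\ge0$, the variance is at least

$$\sigma^2\sum_jw_j^2=\frac{\sigma^2h}{48}\Big(1-2h^2+\frac43h^3\Big).$$

By Young's inequality, the true variance is at most $\|\psi\|_{L^1}\|G(\frac12,\cdot)\|^2=\sigma^2\sqrt{2\pi}\,l/48$. Sampling therefore inflates this variance by factors of at least $8.7$, $3.9$ and $1.9$ at $h=1/4$, $1/10$ and $1/20$.

This suggests that the reported slope is a pre-asymptotic effect of aliasing. It does not prove so: the reported distances also contain Monte Carlo error, and we have not rerun the experiment.

## 5 Conclusion

For rough stationary forcing, the cost of sampling the covariance at the nodes is $\Psi(a_h)$, up to constants and the usual finite element error. In the Matérn family this costs nothing in order when $d\ge2$, although the mean square error can lose almost a full order.

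We have not determined the sharp dependence on the length-scale for kernels smoother than Assumption 4 allows. We also give no lower bound for the posterior. Higher-order elements and the lumped rule of [12] would need a replacement for estimate (S1) below.

# Supplementary Material

## S1 Proofs

Let $H=L^2(\mathbb R^d)$, and extend functions on $D$ by zero. Define $q\in H$ by $\hat q=\hat\psi^{1/2}$, and set

$$Qv=q*v,\qquad Rv=1_D(I_hv-v),\qquad E=RQ.$$

The operator $Q$ is bounded and self-adjoint on $H$. It also maps $H$ boundedly into the bounded continuous functions, so $E$ is bounded on $H$. By (1),

$$\|Rv\|\le Ch^2\|\Delta v\|,\qquad v\in H^2(\mathbb R^d).\tag{S1}$$

If $\zeta$ is isonormal on $H$, then $g(x)=\zeta(q(x-\cdot))$ is a copy of the centred forcing. We take a jointly measurable version. For $w\in L^1\cap H$,

$$\int gw=\zeta(Qw),\qquad\int(Rg)w=\zeta(E^\dagger w).\tag{S2}$$

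Operators and processes are extended to complex functions by linearity. We need four lemmas.

**Lemma 1.** *Let $\tilde Q,Z$ be bounded operators on $H$ with $\tilde Q\tilde Q^\dagger=Q^2+QZ+Z^\dagger Q$. There are jointly Gaussian isonormal processes $\zeta,\zeta'$ such that, for all $w\in H$,*

$$\|\zeta'(Qw)-\zeta(\tilde Q^\dagger w)\|_{\mathbb P}\le2\|Zw\|.$$ ♦

*Proof.* Completing the square gives $\|(Q+Z)w\|^2=\|\tilde Q^\dagger w\|^2+\|Zw\|^2$. Hence

$$J:(Q+Z)w\mapsto(\tilde Q^\dagger w,Zw,0)$$

is a well-defined linear isometry into $H\oplus H\oplus H$. Extend it by continuity to the closure of the range of $Q+Z$, and by $Jv=(0,0,v)$ on the orthogonal complement.

Let $\zeta_3$ be isonormal on $H\oplus H\oplus H$. Put $\zeta(v)=\zeta_3(v,0,0)$ and $\zeta'(v)=\zeta_3(Jv)$. Then

$$\zeta'(Qw)-\zeta(\tilde Q^\dagger w)=\zeta_3\big((0,Zw,0)-JZw\big).$$ ∎

**Lemma 2.** *We have $\|E\|^2\le Ca_h^+$. Under Assumption 4, every $w\in C(\overline D)$ with $\|w-I_hw\|\le\frac12\|w\|$ satisfies $\|E^\dagger w\|^2\ge ca_h\|w\|^2$.* ♦

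*Proof.* For $w\in H$, let $b_j=\int_Dw\phi_j$ and $B(\omega)=\sum_jb_je^{-i\omega\cdot x_j}$, summing over all nodes. The full mass matrix has eigenvalues $\asymp h^d$. So $h^{-d}|\mathbf b|^2$ is comparable to the squared norm of the $L^2(D)$ projection of $w$ onto $\operatorname{span}\{\phi_j\}$. In particular $|\mathbf b|^2\le Ch^d\|w\|^2$ always, and $|\mathbf b|^2\ge ch^d\|w\|^2$ for $w$ as in the statement.

The nodes are $ch$-separated, so $\sum_{k\ne j}|x_j-x_k|^{-d-1}\le Ch^{-d-1}$. For a fixed $\chi\in C_c^\infty(\mathbb R^d)$, the Schur test gives

$$\int\chi(\omega/\rho)|B|^2\,d\omega=\rho^d\sum_{j,k}b_j\bar b_k\,\hat\chi(\rho(x_j-x_k))=\rho^d|\mathbf b|^2\big(\hat\chi(0)+O((\rho h)^{-d-1})\big).$$

Choose $\chi\ge0$ above, and then below, the indicator of the unit ball. For some constant $\theta\ge1$ we obtain

$$\int_{|\omega|<\rho}|B|^2\le C\rho^d|\mathbf b|^2\quad(\rho\ge1/h),\qquad\int_{|\omega|<\rho}|B|^2\ge c\rho^d|\mathbf b|^2\quad(\rho\ge\theta/h).\tag{S3}$$

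For the upper bound, split $Q=Q_\le+Q_>$ at the frequency $|\omega|=1/h$. By (S1), $\|RQ_\le\|^2\le Ca_h^+$. Also $\|Q_>\|^2\le\hat\psi(1/h)\le a_h^+$. For $0<t<\hat\psi(1/h)$, the set $\{\hat\psi>t\}$ is a ball of radius at least $1/h$. Therefore

$$\|(1_DI_hQ_>)^\dagger w\|^2\le\int_{|\omega|>1/h}\hat\psi|B|^2\le\int_0^{\hat\psi(1/h)}\!\!\int_{\hat\psi>t}|B|^2\,d\omega\,dt\le C|\mathbf b|^2h^{-d}a_h\le Ca_h\|w\|^2.$$

These three estimates bound $\|E\|$.

For the lower bound, $\|E^\dagger w\|^2=(2\pi)^{-d}\int\hat\psi\,|B-\hat w|^2$. Since $\|\hat w\|^2=(2\pi)^d\|w\|^2$, after enlarging $\theta$ we deduce from (S3) that

$$\int_{|\omega|<\rho}|B-\hat w|^2\ge c(\rho h)^d\|w\|^2\qquad(\rho\ge\theta/h).$$

Integrating over level sets again gives

$$\|E^\dagger w\|^2\ge c\|w\|^2h^d\int\min\{\hat\psi(\omega),\hat\psi(\theta/h)\}\,d\omega.$$

Assumption 4 gives $\hat\psi(\theta/h)\ge\Lambda^{-1}\theta^{-4}\hat\psi(1/h)$, which completes the proof. ∎

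The next lemma is the main step. For $0\le\gamma\le1/4$, put $\sigma_\gamma^2=(2\pi)^{-d}\int\hat\psi\,\langle\omega\rangle^{2\gamma}$. Define $\Psi_\gamma$ as $\Psi$, with $\langle\omega\rangle^{-4}$ replaced by $\langle\omega\rangle^{2\gamma-4}$.

**Lemma 3.** *There are jointly Gaussian copies $g,g'$ of the centred forcing such that $\Xi=g'-g-Rg$ satisfies*

$$\Big\|\int\Xi\,w\Big\|_{\mathbb P}\le C\big(\sigma_\gamma h^2+\Psi_\gamma(a_h^+)\big)$$

*for all $\gamma\in[0,1/4]$ and all $w\in L^1\cap H$ with $|\hat w|\le\langle\omega\rangle^{\gamma-2}$.* ♦

*Proof.* By Lemma 2 we may take $a=Ca_h^+\ge\|E\|^2$. Put $t_n=2^{-n}a$ for $n\in\mathbb Z$. The set $\{\hat\psi>t_n\}$ is a centred ball of some radius $\rho_n\ge0$. Let $P_n$ be the Fourier projection onto it, and let $\Pi_n=P_n-P_{n-1}$. On the frequencies of $\Pi_n$ we have $t_n<\hat\psi\le2t_n$.

Since $\hat\psi$ is bounded, $P_n=0$ for all sufficiently negative $n$. The following sums are therefore finite:

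$$E_\uparrow=\sum_{n<0}(P_0-P_n)E\,\Pi_n,\qquad E_\downarrow=\sum_{n\le0}\Pi_nE(I-P_{n-1}),$$

$$T=\sum_{n\le0}\Pi_nEE^\dagger\big(P_0-P_n+\tfrac12\Pi_n\big).$$

Comparing blocks $\Pi_n(\cdot)\Pi_m$ shows that $E_\uparrow+E_\downarrow=P_0E$ and $T+T^\dagger=P_0EE^\dagger P_0$. The operator $Q$ has a bounded inverse on the range of $P_0$, so we may define

$$\tilde Q=Q+P_0E,\qquad Z=E_\uparrow^\dagger+Q^{-1}E_\downarrow Q+Q^{-1}T.$$

Then

$$QZ+Z^\dagger Q=P_0EQ+QE^\dagger P_0+P_0EE^\dagger P_0=\tilde Q\tilde Q^\dagger-Q^2.$$

Build $g,g'$ from the processes $\zeta,\zeta'$ of Lemma 1. By (S2),

$$\int\Xi\,w=\zeta'(Qw)-\zeta(\tilde Q^\dagger w)-\zeta\big(E^\dagger(I-P_0)w\big).$$

It remains to bound $\|Zw\|$ and $\|E^\dagger(I-P_0)w\|$. We may suppose that $\sigma_\gamma<\infty$. For $t>0$, geometric summation gives

$$\sum_{n:\,t_n<t}t_n\le2t,\qquad\sum_{n:\,2t_n\ge t}t_n^{-1}\le4/t.\tag{S4}$$

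Each of the three terms of $Zw$ is an orthogonal sum over $n$, and we treat them in turn.

For the first term, (S1) gives $\|E\Pi_n\|^2\le Ch^4\rho_n^4t_n$. Since $d+2\gamma\le7/2$, we also have $\|(P_0-P_n)w\|^2\le C\rho_n^{d+2\gamma-4}$ whenever $\rho_n>0$. Using (S4),

$$\|E_\uparrow^\dagger w\|^2\le Ch^4\sum_nt_n\rho_n^{d+2\gamma}\le Ch^4\sum_nt_n\int_{\hat\psi>t_n}|\omega|^{2\gamma}\,d\omega\le Ch^4\sigma_\gamma^2.$$

For the second term, (S1) and (S4) give

$$\begin{aligned}\|Q^{-1}E_\downarrow Qw\|^2&\le\sum_{n\le0}t_n^{-1}\|RQ^2(I-P_{n-1})w\|^2\\&\le Ch^4\sum_{n\le0}t_n^{-1}\int_{\hat\psi\le2t_n}\hat\psi^2\langle\omega\rangle^{2\gamma}\,d\omega\le Ch^4\sigma_\gamma^2.\end{aligned}$$

For the third term, $\|EE^\dagger\|\le a$ and (S4) give

$$\|Q^{-1}Tw\|^2\le a^2\sum_{n\le0}t_n^{-1}\|(P_0-P_{n-1})w\|^2\le C\int_{\hat\psi>a}\frac{a^2}{\hat\psi}\,\langle\omega\rangle^{2\gamma-4}\,d\omega.$$

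Finally,

$$\|E^\dagger(I-P_0)w\|^2\le\int_{\hat\psi\le a}a\,\langle\omega\rangle^{2\gamma-4}\,d\omega.$$

The last two bounds sum to at most $C\Psi_\gamma(a)^2\le C\Psi_\gamma(a_h^+)^2$. ∎

The last lemma transfers whole-space estimates to the boundary value problem. Let $D_h$ be the set of points of $D$ within distance $h$ of $\partial D$.

**Lemma 4.** *For $z\in H^2(D)$ we have $\|Gz\|_\infty+\|G\Delta z\|_\infty\le C\|z\|_\infty$. Moreover, $0\le G1_{D_h}\le Ch^2$.* ♦

*Proof.* The bound on $Gz$ follows from (1) and Sobolev embedding.

The function $v=G\Delta z+z/\kappa$ solves $\mathcal Lv=\nabla\cdot(z\nabla\log\kappa)$ weakly, with $v=z/\kappa$ on $\partial D$. By the weak maximum principle [8, Theorem 8.16], a weak solution of $\mathcal Lv=\nabla\cdot\mathbf F$ satisfies

$$\|v\|_\infty\le\sup_{\partial D}|v|+C\|\mathbf F\|_\infty.$$

For $d=1$ this follows by direct integration. The bound on $G\Delta z$ follows.

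For each face of $D$, let $\ell$ be the distance to its hyperplane. By convexity, $\ell$ is affine on $D$. The function $z=\frac12(h-\ell)_+^2$ satisfies $\Delta z=1_{\{\ell<h\}}$ and $|z|\le h^2/2$. Since $G$ preserves positivity, summing over the faces gives the last claim. ∎

*Proof of Theorem 1.* Take $g,g'$ from Lemma 3, and set

$$u=G(\bar f+g')\sim\nu_\star,\qquad u_h=G_h(\bar f+I_h^0g)\sim\mu_h.$$

On $D$ we have $\Xi=g'-I_hg$, so

$$u-u_h=G\Xi+G(I_hg-I_h^0g)+(G-G_h)(\bar f+I_h^0g).\tag{S5}$$

The hat functions are nonnegative and sum to one. Hence $I_h^0g$ and $I_hg-I_h^0g$ have pointwise standard deviation at most $\sigma$. By (1), the third term of (S5) has root mean square $L^2$ norm at most $C\tau h^2$.

The field $I_hg-I_h^0g$ vanishes outside $D_h$. Positivity of $G$, Minkowski's inequality and Lemma 4 give

$$\sup_x\|G(I_hg-I_h^0g)(x)\|_{\mathbb P}\le\sigma\|G1_{D_h}\|_\infty\le C\sigma h^2.\tag{S6}$$

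For the first term, let $Y$ be the Bessel kernel, with $\hat Y=\langle\omega\rangle^{-2}$. It lies in $L^1\cap H$ and decays exponentially. The variance of $\Xi$ is bounded, so almost surely $\int\Xi^2\langle x\rangle^{-d-1}dx<\infty$. Thus $z=Y*\Xi$ is continuous, lies in $H^2_{\rm loc}(\mathbb R^d)$, and solves $z-\Delta z=\Xi$.

By Lemma 4 and the Riesz representation theorem, $G\Xi(x)$ is the integral of $z$ against a deterministic signed measure on $\overline D$ of total variation at most $C$. Minkowski's inequality and Lemma 3, with $\gamma=0$ and $w=Y(y-\cdot)$, give

$$\sup_x\|G\Xi(x)\|_{\mathbb P}\le C\sup_y\|z(y)\|_{\mathbb P}\le C\big(\sigma h^2+\Psi(a_h^+)\big).\tag{S7}$$

Integrating over $D$ proves the Wasserstein bound.

For $e_h$, repeat the argument with $g'=g$. Then $\Xi=-Rg$, and (S2) and Lemma 2 give $\|z(y)\|_{\mathbb P}\le\|E\|\,\|Y\|\le C(a_h^+)^{1/2}$. ∎

*Proof of Theorem 2.* Assumption 4 gives $(h\rho)^4\hat\psi(\rho)\le C\hat\psi(1/h)\le Ca_h$ for $\rho\le1/h$. So $a_h^+\le Ca_h$, and the upper bounds follow from Theorem 1.

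For the lower bounds, let $W_0$ be the Wasserstein distance between the laws of $Gg$ and $GI_hg$. The estimates for the last two terms of (S5) show that

$$W_0\le W(\nu_\star,\mu_h)+C\tau h^2,\qquad(\mathbb E\|GRg\|^2)^{1/2}\le e_h+C\tau h^2.\tag{S8}$$

Fix $\varphi\in C_c^\infty(D)$ with $\|\varphi\|=1$, supported in a cube of side $2\pi$. For $k\in\mathbb Z^d$ put $\varphi_k=e^{ik\cdot x}\varphi$. Then

$$\mathcal L\varphi_k=e^{ik\cdot x}\big(|k|^2\kappa\varphi-ik\cdot(2\kappa\nabla\varphi+\varphi\nabla\kappa)+\mathcal L\varphi\big).$$

Bessel's inequality gives $\sum_k\langle k\rangle^{-4}|\int v\,\mathcal L\varphi_k|^2\le C\|v\|^2$ for $v\in L^2(D)$. Also $\int(Gv)\,\mathcal L\varphi_k=\int v\varphi_k$.

By (S2), the variables $\int g\varphi_k$ and $\int(I_hg)\varphi_k$ have $\|\cdot\|_{\mathbb P}$ norms

$$\lambda_k=\|Q\varphi_k\|,\qquad\lambda_k'=\|Q\varphi_k+E^\dagger\varphi_k\|.$$

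Under any coupling, their difference has norm at least $|\lambda_k'-\lambda_k|$. Therefore

$$\sum_k\langle k\rangle^{-4}(\lambda_k'-\lambda_k)^2\le CW_0^2.\tag{S9}$$

Assumptions 3 and 4, together with Peetre's inequality, give

$$\hat\psi(\omega)\le4\Lambda\langle\omega-\omega'\rangle^4\hat\psi(\omega')\qquad\text{for all }\omega,\omega'.\tag{S10}$$

Since $\hat\varphi_k=\hat\varphi(\cdot-k)$ and $\hat\varphi$ decays rapidly, it follows that $\lambda_k^2\asymp\hat\psi(k)$ and $\|\Delta Q^2\varphi_k\|\le C\langle k\rangle^2\hat\psi(k)$. By (S1),

$$\big|\lambda_k'^2-\lambda_k^2-\|E^\dagger\varphi_k\|^2\big|\le2|\langle RQ^2\varphi_k,\varphi_k\rangle|\le Ch^2\langle k\rangle^2\hat\psi(k).$$

By (1), the lower bound of Lemma 2 applies to $\varphi_k$ when $\langle k\rangle\le c_0/h$, for a small constant $c_0$. For these $k$, the inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ gives

$$\begin{aligned}\lambda_k'-\lambda_k&\ge(\lambda_k^2+ca_h)^{1/2}-\lambda_k-Ch^2\langle k\rangle^2\hat\psi(k)^{1/2}\\&\ge\frac{c\,a_h}{(a_h+\hat\psi(k))^{1/2}}-Ch^2\langle k\rangle^2\hat\psi(k)^{1/2}.\end{aligned}$$

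Insert this in (S9). For the remaining $k$, use $\sum_{\langle k\rangle>c_0/h}\langle k\rangle^{-4}\le Ch^{4-d}$. This yields

$$\sum_{k\in\mathbb Z^d}\frac{a_h^2}{a_h+\hat\psi(k)}\langle k\rangle^{-4}\le CW_0^2+Ch^4\sum_k\hat\psi(k)+Ca_hh^{4-d}.$$

By (S10), both sums are comparable to the corresponding integrals. Since $a_h\le C\sigma^2h^d$, we conclude that $\Psi(a_h)\le C(W_0+\sigma h^2)$. With (S8), this is the Wasserstein lower bound.

For $e_h$ and $h\le c_0$, testing against $\mathcal L\varphi$ gives $\mathbb E\|GRg\|^2\ge c\|E^\dagger\varphi\|^2\ge ca_h$, and (S8) applies. For $h>c_0$ we already have $a_h\le C\sigma^2h^4$.

It remains to prove the last assertion. In each element $K$, let $y_K$ be the centre of the ball from Assumption 2. Put $\chi_K=h^{-d/2}\chi((\cdot-y_K)/h)$, where $\chi\ge0$ is a fixed smooth bump of integral one whose support is small enough that $\chi_K\in C_c^\infty(K)$. Functions in $V_h$ are harmonic on each element. So, for $u\in H^2(D)$ and $v\in V_h$,

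$$\sum_K\langle\Delta u,\chi_K\rangle^2=\sum_K\langle u-v,\Delta\chi_K\rangle^2\le Ch^{-4}\|u-v\|^2.$$

Riemann sums give $\liminf_{h\to0}\sum_K\langle w,\chi_K\rangle^2\ge c\|w\|^2$ for $w\in C(\overline D)$. This extends to $w\in L^2(D)$ by density, because the $\chi_K$ have disjoint supports and bounded norms. As $\mu_h$ is supported on $V_h$, Fatou's lemma gives

$$\liminf_{h\to0}h^{-4}W^2(\nu_\star,\mu_h)\ge c\,\mathbb E\|\Delta Gf\|^2>0.$$ ∎

*Proof of Corollary 1.* If $r>2$, then $a_h^+=O(h^4)$ and $\Psi_\gamma(a_h^+)\le C(a_h^+)^{1/2}=O(h^2)$. The claim follows from Theorem 1 and the last part of Theorem 2.

Let $r\le2$ and $l\le1$, so that Assumption 4 holds with $\Lambda=1$. By scaling take $\sigma=1$.

If $l\le h$, then $a_h\asymp h^d$ and $\hat\psi\le Ca_h$. Hence $\Psi(a_h)\asymp h^{d/2}$.

If $\delta=h/l\le1$, then $a_h\asymp l^d\delta^{2r}$. Fix $\gamma\in[0,1/4]$ with $\gamma<\beta$. On $|\omega|\le1/l$ we have $\hat\psi\asymp l^d$, so this region contributes $\asymp l^d\delta^{4r}$ to $\Psi_\gamma(a_h)^2$. With $t=l|\omega|$, the remaining region contributes at most

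$$Cl^{4-2\gamma}\delta^{4r}\int_1^\infty\min(t,1/\delta)^{2r}\,t^{d+2\gamma-5}\,dt\le Cl^{4-2\gamma}(\delta^{4r}+\delta^4).$$

Indeed, on $[1,1/\delta]$ the integrand equals $t^{4r-4}\,t^{-1-2(\beta-\gamma)}$, and the integral beyond $1/\delta$ is $C\delta^{4-4r+2(\beta-\gamma)}$.

Taking $\gamma=0$ gives $\Psi(a_h)+h^2\asymp l^{d/2}\delta^{2r}+h^2$, and Theorem 2 gives all the claims. A fixed $l>1$ is handled in the same way, since its spectral density is comparable to that for $l=1$.

For later use, we have also shown that any fixed Matérn kernel satisfies

$$\Psi_\gamma(a_h^+)\le Ch^{\min(2,\,2r)}\qquad(0\le\gamma\le1/4,\ \gamma<\beta),\tag{S11}$$

with $C$ depending on $\gamma$ and the kernel. ∎

*Proof of Theorem 3.* Use the coupling in (S5), and put $\delta_h=h^2+\eta_h+\Psi(a_h^+)$. This is bounded for $h\le1$, since (1) and an inverse estimate give $\|G-G_h\|_{L^2\to L^\infty}\le C$.

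On $C(\overline D)$, the components of $S$ and of $S(G-G_h)$ are signed measures with total variation at most $\|S\|$ and $\eta_h$ respectively. By (S5)–(S7) and Minkowski's inequality,

$$\mathbb E\|u-u_h\|^2+\mathbb E|Su-Su_h|^2\le C\delta_h^2.\tag{S12}$$

Let $\boldsymbol\xi\sim\mathcal N(0,\epsilon^2I)$ be independent of $(u,u_h)$. By Gaussian conditioning (Matheron's formula),

$$u+\operatorname{Cov}(u,Su)\big(\epsilon^2I+\operatorname{Cov}(Su)\big)^{-1}(\mathbf v-Su-\boldsymbol\xi)$$

has law $\tilde\nu_\star$. The same expression in $u_h$ has law $\tilde\mu_h$.

By (S12) and Cauchy–Schwarz, corresponding covariances are bounded and differ by at most $C\delta_h$. The two inverses have norm at most $\epsilon^{-2}$, so they differ by at most $C\epsilon^{-4}\delta_h$. Subtracting the two expressions one factor at a time proves the theorem. ∎

*Proof of Theorem 4.* (i) Fix $0<\gamma\le1/4$ with $\gamma<\beta$, so that $\sigma_\gamma<\infty$. Apply Lemma 3 to

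$$w=\tfrac12|x-y|^{-\gamma}\big(Y(x-\cdot)-Y(y-\cdot)\big).$$

By (S11), the Gaussian field $z$ in the proof of Theorem 1 satisfies

$$\|z(x)-z(y)\|_{\mathbb P}\le Ch^{\min(2,\,2r)}|x-y|^\gamma.$$

Together with (S7), Kolmogorov's continuity theorem gives $(\mathbb E\sup_{\overline D}|z|^p)^{1/p}\le C_ph^{\min(2,\,2r)}$. Likewise, $\sup_{\overline D}|g|$ has moments of all orders.

By (S5) and Lemma 4, with norms taken over $\overline D$,

$$\|u-u_h\|_\infty\le C\|z\|_\infty+Ch^2\|g\|_\infty+\|G-G_h\|_{L^\infty\to L^\infty}\big(\|\bar f\|_\infty+\|g\|_\infty\big).$$

This proves (i).

(ii) Here $G_h=I_hG$, so $\|G-G_h\|_{L^\infty\to L^\infty}\le h^2/8$. This and (i) give both upper bounds.

For the lower bound, put $m=G\bar f$, $v=Gg$ and $v'=GI_hg$. As in (i), $\mathbb E\|u_h-m-v'\|_\infty\le Ch^2$.

For $0\le x<y\le1$, let $w=G(y,\cdot)-G(x,\cdot)$ and $\delta=y-x$. The function $w$ vanishes at $0$ and $1$. It has slope $1-\delta$ on $(x,y)$ and slope $-\delta$ elsewhere in $(0,1)$. Its values are therefore uniformly distributed over an interval of length $\delta(1-\delta)$. Hence, uniformly in $x$ and $y$,

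$$\|w\|_\infty\le\|w'\|_{L^1}=2\delta(1-\delta)\le C\|w\|,\qquad\|w-I_hw\|^2\le Ch\|w'\|_{L^1}^2\le Ch\|w\|^2.$$

For small $h$, Lemma 2 gives $\|E^\dagger w\|^2\ge ch^{1+2\beta}\|w\|^2$.

The Matérn kernel is absolutely continuous with $\|\psi'\|_{L^1}=2\sigma^2$. The one-dimensional $L^1$ interpolation estimate then gives

$$|\langle Qw,E^\dagger w\rangle|=|\langle R(\psi*w),w\rangle|\le h^2\|\psi'\|_{L^1}\|w'\|_{L^1}\|w\|_\infty\le Ch^2\|w\|^2.$$

We also have $\|Qw\|\le C\|w\|$ and $1+2\beta<2$. So, for small $h$ and with $\vartheta=ch^{1+2\beta}$,

$$\|v'(y)-v'(x)\|_{\mathbb P}=\|Qw+E^\dagger w\|\ge(1+\vartheta)\|Qw\|=(1+\vartheta)\|v(y)-v(x)\|_{\mathbb P}.$$

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Thus

$$\mathbb EF(m+v')\ge\Theta(1+\vartheta),\qquad\text{where }\Theta(t)=\mathbb EF(m+tv).$$

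Let $x_0$ maximise $m$. Then $F(m+v)\ge m(x_0)+v(x_0)$. The inequality is strict with positive probability, because $v(y)-v(x_0)$ is a nondegenerate Gaussian for every interior $y\ne x_0$. Hence $\Theta(1)>\Theta(0)$.

Since $\Theta$ is convex, $\Theta(1+\vartheta)-\Theta(1)\ge\vartheta(\Theta(1)-\Theta(0))$. The Wasserstein distance dominates the difference of means, so for small $h$,

$$W(F_\#\nu_\star,F_\#\mu_h)\ge\vartheta\big(\Theta(1)-\Theta(0)\big)-Ch^2\ge ch^{1+2\beta}.$$ ∎
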